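# Multiplicative Logit Adjustment Asymptotically Matches the Best Pairwise Decision Boundaries under Isotropic Feature Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Under neural collapse, the decision boundaries of a $K$-class model can be adjusted pair by pair, through $K(K-1)/2$ angles. Multiplicative logit adjustment (MLA) has only $K$ factors. How much test accuracy does this restriction cost? We determine the worst-case cost up to constant factors in two settings, with no assumption on the class sizes or on how far each class spreads. First, if each class spreads isotropically around its weight vector, the cost is $\Theta(1/\log^2K)$. It still tends to zero against every bias-free linear classifier that fits the collapsed training features. Second, if the wrong-class logits are only exchangeable, pairwise error $\varepsilon$ corresponds to MLA error $\Theta(\min\{K\varepsilon,\ \varepsilon^{2/3}+1/K\})$. We also show that adding a bias term can gain a constant over MLA, even under isotropy.

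## 1 Introduction

Models trained on long-tailed data tend to favor the classes with many samples. A common remedy in long-tailed recognition (LTR) is to modify the logits after training. Additive logit adjustment (ALA) shifts them (Menon et al., 2021), and multiplicative logit adjustment (MLA) rescales them (Kim & Kim, 2020).

Hasegawa & Sato (2025) explain MLA through neural collapse (NC). They bound the angular spread of the test features of each class and use these bounds to place a separate boundary between every two classes. They call the resulting rule the 1vs1adjuster. Reproducing it by MLA would require $K$ factors to satisfy $K(K-1)/2$ equations, and they show that these equations can be solved approximately.

That comparison concerns angles, and only one choice of them. It does not bound accuracy, because moving the angles by $O(1/\log K)$ can change the accuracy by a constant (Proposition 4). It also leaves open whether other angles would do much better than any MLA. This suggests the following question.

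> How much accuracy is lost by using $K$ factors instead of the best possible boundary for every pair of classes?

**Contribution.** We answer the question as follows.

- For isotropic feature spread, we prove that the worst-case loss against the best angles is $\Theta(1/\log^2K)$ (Section 4.1).
- We allow the boundaries to be arbitrary hyperplanes through the origin and show that the loss is $O((\log\log K)^2/\log K)$. This covers retraining a bias-free linear classifier (Section 4.2).
- For exchangeable logits, we prove that pairwise error $\varepsilon$ can be converted to MLA error $O(\min\{K\varepsilon,\varepsilon^{2/3}+1/K\})$. This is tight for all $K$ and $\varepsilon$ (Section 4.3).
- We show that combining MLA with ALA can beat all of these boundaries by a constant (Section 4.4).

## 2 Related Work

**Logit Adjustment.** Kang et al. (2020) observed that learning one scale per class performs about as well as retraining the whole linear classifier. Proposition 2 proves a population version of this observation. Class-dependent margins have been derived by optimizing generalization bounds (Cao et al., 2019; Cortes et al., 2025). Kini et al. (2021) and Mor & Carmon (2025) compare additive and multiplicative corrections for particular training procedures on Gaussian mixtures, and Zhang et al. (2024) combine the two post hoc. The closest work is Hasegawa & Sato (2025). We know of no earlier bound on the accuracy gap between MLA and the best pairwise boundaries.

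**Pairwise Classification.** Hastie & Tibshirani (1998) fit class scores to pairwise predictions, and Saaty (1977) fits weights to an inconsistent matrix of pairwise ratios. We also replace such a matrix by weights, but we measure the replacement by $K$-class accuracy. Daniely et al. (2012) show that, over unrestricted distributions, all-pairs classifiers are strictly more expressive than linear classifiers.

**Neural Collapse.** Under NC, the training features and the classifier weights align with a simplex equiangular tight frame (ETF) (Papyan et al., 2020). The weights can also be fixed to an ETF in advance (Yang et al., 2022). Optimality of the simplex is known in Gaussian models that treat all classes alike (Papyan et al., 2020; Mulgund, 2026). Here every class has its own arbitrary angular distribution.

## 3 Preliminaries

Let $K\ge3$ and $d\ge K-1$. The weights $w_1,\dots,w_K\in\mathbb R^d$ are unit vectors with $w_k^\top w_j=\cos\psi=-1/(K-1)$ for $k\neq j$. A feature $f$ has logits $g_k=w_k^\top f$. The logits sum to zero, and every vector with zero sum is the logit vector of some feature. Let $P_k$ be the distribution on $\mathbb R^d\setminus\{0\}$ of the test features of class $k$. We write $\operatorname{Avg}_k$ for $\frac1K\sum_k$.

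**Decision Boundaries.** A *boundary system* $\mathbf m$ consists of normal vectors $m_{kj}=-m_{jk}\in\mathbb R^d$ with $m_{kj}^\top w_k>0$ for all $k\ne j$. The inequality says that the collapsed training features are classified correctly. The accuracy of the system is
$$\operatorname{Acc}(\mathbf m)=\operatorname{Avg}_k P_k\big(m_{kj}^\top f>0\text{ for all }j\ne k\big),$$
and its error is $1-\operatorname{Acc}(\mathbf m)$.

For a linear classifier with weights $v_k$, take $m_{kj}=v_k-v_j$. Then $\operatorname{Acc}$ is the usual balanced accuracy, with ties counted as errors. For a 1-vs-1 classifier, $\operatorname{Acc}$ is the probability that the true class wins all its comparisons. This is the accuracy that the boundaries guarantee however cyclic votes are resolved.

A system is *planar* if
$$m_{kj}^\top f>0\iff g_j<e^{t_{kj}}g_k$$
for a real antisymmetric matrix $t$. These are the boundaries of Hasegawa & Sato (2025): angles $\theta_{kj}+\theta_{jk}=\psi$, both below $\pi/2$, correspond bijectively to $t_{kj}=\log(\cos\theta_{jk}/\cos\theta_{kj})$. The boundaries of the 1vs1adjuster are one choice of $t$.

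**Logit Adjustment.** MLA with factors $\kappa_k>0$ predicts $\arg\max_k\kappa_kg_k$. It is the planar system $t_{kj}=u_k-u_j$ with $u_k=\log\kappa_k$. We treat all $K$ factors as free. Let
$$\operatorname{Acc}^*_\times\le\operatorname{Acc}^*_{\rm 1v1}\le\operatorname{Acc}^*_{\rm all}$$
be the suprema of the accuracy over MLA, over planar systems, and over all boundary systems.

**Definition 1.** The features are *isotropic* if each $P_k$ is invariant under the orthogonal maps that fix $w_k$. They are *exchangeable* if, under each $P_k$, the distribution of the logit vector is invariant under permutations of the coordinates other than $k$.

Isotropy leaves the angle $\angle(f,w_k)$ and the norm $\|f\|$ unrestricted, separately for each class. It therefore allows any dependence of the spread on the sample size. It implies exchangeability.

## 4 Main Analysis

Section 4.1 compares MLA with planar systems under isotropy, and Section 4.2 removes planarity. Section 4.3 weakens isotropy to exchangeability. Section 4.4 discusses additive terms. The proofs are in Appendix A.

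### 4.1 MLA against the Best Angles

**Proposition 1.** *There are absolute constants $C,c>0$ such that the following hold for every $d\ge K-1$.*

*(a) For all isotropic features, $\operatorname{Acc}^*_{\rm 1v1}-\operatorname{Acc}^*_\times\le C/\log^2K$.*

*(b) For all sufficiently large $K$, there are isotropic features with $\operatorname{Acc}^*_{\rm 1v1}-\operatorname{Acc}^*_\times\ge c/\log^2K$.*

Errors are caused by the largest wrong logit, and near that level a Gaussian tail is almost exponential. After linearizing the accuracy, the cost of placing the boundary between $k$ and $j$ at a rescaled position $y$ is close to $c_ke^{-y}+c_je^{y}$, where $c_k$ does not depend on $j$. The minimizer is $\frac12\log c_k-\frac12\log c_j$. This is a difference of class-wise terms, so one MLA attains it for all pairs at once. The tail deviates from an exponential at order $1/\log K$, and near a minimum this deviation costs only its square.

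### 4.2 MLA against Arbitrary Hyperplanes

A general normal vector $m_{kj}$ may involve all the other logits, as well as directions outside the span of the ETF. This freedom also gains nothing in the limit.

**Proposition 2.** *There is an absolute constant $C$ such that, for all isotropic features,*
$$\operatorname{Acc}^*_{\rm all}-\operatorname{Acc}^*_\times\le C\,\frac{(\log\log K)^2}{\log K}.$$
*In particular, no bias-free linear classifier that classifies every $w_k$ correctly exceeds the best MLA by more than this amount.*

The proof separates the few large wrong logits from the rest of the feature. Conditionally on the rest, an arbitrary system behaves like a planar one. It is therefore hardly better than a random planar system, and Proposition 1 applies.

### 4.3 Exchangeable Logits

Some symmetry is necessary. Suppose $3$ divides $K$, and split the classes into cyclic triples, with $k^+$ the successor of $k$. Let class $k$ always have $g_k=1$, $g_{k^+}=2$, and all other logits negative. Setting $t_{kk^+}=1$ gives zero error. MLA would need $\kappa_k>2\kappa_{k^+}$ around each triple, so its error is at least $1/3$.

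Exchangeability excludes such examples, although the cost of MLA no longer vanishes as $K$ grows.

**Proposition 3.** *(a) If the features are exchangeable and some planar system has error at most $\varepsilon$, then some MLA has error at most*
$$\min\{(K-1)\varepsilon,\ 10\varepsilon^{2/3}+1/K\}.$$
*Its factors depend only on the planar system and on $\varepsilon$.*

*(b) For every $K\ge3$ and $\varepsilon\in(0,1]$, there are exchangeable features for which some planar system has error at most $\varepsilon$, while every MLA has error at least $\frac1{520}\min\{K\varepsilon,\ \varepsilon^{2/3}+1/K\}$.*

The MLA that attains the exponent $2/3$ uses at most two distinct factors.

### 4.4 Discussion: Combining MLA with ALA

One might suspect that Propositions 1 and 2 hold because adjustment is useless under isotropy, or because MLA is already Bayes optimal. The next proposition rules out both explanations.

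**Proposition 4.** *For the features constructed for Proposition 1(b), there are constants $J_0<J^*<J_+$ such that, as $K\to\infty$:*

- *the accuracy without adjustment tends to $J_0$;*
- *$\operatorname{Acc}^*_\times$ and $\operatorname{Acc}^*_{\rm all}$ tend to $J^*$;*
- *the accuracy of an explicit rule $\arg\max_k(\kappa_kg_k-\eta_k)$ tends to $J_+$.*

Thus $K$ additive parameters can be worth more than all the remaining weights of the linear classifier.

## 5 Conclusion

We determined, up to constants, the worst-case accuracy that MLA loses against the best pairwise angles, for both isotropic and exchangeable features. Under isotropy, MLA also matches every bias-free linear classifier that fits the training features, in the limit of many classes.

The analysis has several limitations. It concerns the best factors, which need not be a power of the sample size, and it does not address estimating them. The constants in Propositions 1 and 2 are not explicit, so these results give no numerical guarantee on current benchmarks. We give no credit for samples that voting might recover after the true class has lost a comparison. Finally, for arbitrary hyperplanes the worst-case gap lies between $1/\log^2K$ and $(\log\log K)^2/\log K$, and its exact order remains open.

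## Appendix A: Proof

All implied constants are absolute. Except in Appendix A.5, we assume that $K$ is large; the upper bounds for bounded $K$ follow by enlarging $C$.

### A.1 Lemmas

We use the following published result.

**Nazarov's inequality** (Nazarov, 2003; Chernozhukov et al., 2017, Theorem 1). *Let $Y$ be a centered Gaussian vector in $\mathbb R^n$ with all variances at least $\sigma^2>0$. For $y\in\mathbb R^n$ and $\delta>0$, with inequalities read coordinatewise,*
$$\Pr(Y\le y+\delta)-\Pr(Y\le y)\le(\delta/\sigma)(\sqrt{2\log n}+2).$$

For an antisymmetric matrix $t$, define $N_k(y)=\#\{j\ne k:t_{kj}\le y\}$ and $p_k=(N_k(0)+1)/K$. The first lemma is the standard count of tournament scores (Landau, 1953).

**Lemma 1.** *For an integer $b\ge1$, at most $2b-1$ classes have $N_k(0)<b$. Moreover, $\operatorname{Avg}_kp_k^{-3/4}\le7$.*

*Proof.* Each pair has $t_{kj}\le0$ or $t_{jk}\le0$. So any $i$ classes include one with $N_k(0)\ge(i-1)/2$. Taking $i=2b$ gives the first claim. Also, the $i$-th smallest $p_k$ is at least $i/(2K)$, and $\frac1K\sum_i(2K/i)^{3/4}\le4\cdot2^{3/4}<7$. ∎

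We work on the classical scale of Gaussian extremes (Leadbetter et al., 1983). Let $\Phi$ be the standard normal distribution function, and define $\xi_0$ by $\Phi(\xi_0)^K=e^{-1}$. Put
$$M=\xi_0^2+1\sim2\log K,\quad L=4\log M,\quad \xi(x)=\xi_0e^{x/M},\quad Q(x)=-K\log\Phi(\xi(x)).$$
The function $Q$ is positive and decreasing, and $Q(0)=1$.

**Lemma 2.** *Uniformly for $|y|\le M^{1/3}$,*
$$-(\log Q)'(y)=1+\frac{2y}M+O\Big(\frac{1+y^2}{M^2}\Big),\qquad Q(y)=(1+o(1))e^{-y}.\tag{1}$$
*On any fixed bounded interval,*
$$\log|Q'(y)|=-y+\frac{2y-y^2}M+O(M^{-2}).\tag{2}$$

*Proof.* We have $-(\log Q)'(y)=h(\xi(y))/M$, where $h(z)=z\Phi'(z)/(-\Phi(z)\log\Phi(z))$. The expansion $1-\Phi(z)=\Phi'(z)(z^{-1}-z^{-3}+O(z^{-5}))$ gives $h(z)=z^2+1+O(z^{-2})$. Substituting $\xi(y)^2=(M-1)e^{2y/M}$ proves the first formula. Integrating it gives $\log Q(y)=-y-y^2/M+O((1+|y|^3)/M^2)$, and the other two formulas follow. ∎

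For an isotropic feature of class $k$, define its *signal* as $\xi=\sqrt{d-1}\cot\angle(f,w_k)$. Given a finite $\xi$, the feature is a positive multiple of
$$\bar f=\xi w_k+\sqrt{d-1}\,U,$$
where $U$ is uniform on the unit sphere of $w_k^\perp$.

We lift the ETF to an orthonormal family. In $\mathbb R^d\oplus\mathbb Re_0$, put $e_j=\lambda w_j+K^{-1/2}e_0$ for $1\le j\le K$, where $\lambda=\sqrt{1-1/K}$. Complete these vectors to an orthonormal basis $e_1,\dots,e_{d+1}$. For a standard Gaussian vector $G\in\mathbb R^{d+1}$, let $\hat f=\xi e_k+\sum_{i\ne k}G_ie_i$.

**Lemma 3.** *The following hold uniformly for $1\le\xi\le\log K$, for all real numbers $y_j$, and for all boundary systems.*

*(a) $\Pr(w_j^\top\bar f<y_j\ \forall j\ne k)=\prod_{j\ne k}\Phi(y_j)+O(K^{-1/5})$.*

*(b) $\Pr(m_{kj}^\top\bar f>0\ \forall j\ne k)=\Pr(m_{kj}^\top\hat f>0\ \forall j\ne k)+O(K^{-1/5})$.*

*Proof.* The orthogonal complement of $e_k$ is spanned by $w_k^\perp\subset\mathbb R^d$ and the unit vector $n=K^{-1/2}w_k-\lambda e_0$. Hence $\hat f=\xi e_k+\Gamma+Nn$, with $\Gamma$ standard Gaussian in $w_k^\perp$ and $N$ standard normal. Couple the two vectors by $\bar f=\xi w_k+\Gamma/\chi$, where $\chi=\|\Gamma\|/\sqrt{d-1}$.

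By Chebyshev's inequality, $|\chi-1|\le K^{-1/4}$ and $|N|\le K^{1/4}$ with probability $1-O(K^{-1/2})$. Also, any $K$ centered normal variables of variance at most one all lie in $[-2\sqrt{\log K},2\sqrt{\log K}]$ with probability $1-O(1/K)$. We work on these events and put $\delta=K^{-1/4}\sqrt{\log K}$.

(a) We have $w_j^\top\bar f=w_j^\top\Gamma/\chi-\xi/(K-1)$ and $G_j=\lambda w_j^\top\Gamma+O(|N|/\sqrt K)$. These differ by $O(\delta)$. Apply Nazarov's inequality to $(G_j)_{j\le K,\,j\ne k}$.

(b) The projection of $\hat f$ to $\mathbb R^d$ is $\tilde\xi w_k+\Gamma$, where $\tilde\xi=\lambda\xi+N/\sqrt K=\xi(1+O(K^{-1/4}))$. If $m_{kj}$ is parallel to $w_k$, both conditions hold. Otherwise they read $X_j/\chi<r_j\xi$ and $X_j\xi/\tilde\xi<r_j\xi$, where $r_j$ is deterministic and $X_j$ is a standard normal linear function of $\Gamma$. Both left sides are within $O(\delta)$ of $X_j$. Apply Nazarov's inequality to $(X_j)$. ∎

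We index signals by $x$ through $\xi=\xi(x)$, with $x=-\infty$ when $\xi\le0$. Let $\operatorname{acc}_k(x;\mathbf m)$ be the conditional accuracy of class $k$ given $x$. It is nondecreasing in $x$ because $m_{kj}^\top w_k>0$.

We describe planar systems by $s=Mt$ and put
$$S_k(x;s)=\frac1K\sum_{j\ne k}Q(x+s_{kj}).$$
Lemma 3(a) gives, uniformly in $s$,
$$\operatorname{acc}_k(x;s)=e^{-S_k(x;s)}+O(K^{-1/5})\qquad(|x|\le M^{1/3}).\tag{3}$$

For $x\ge-L$, we have $Q(x)\le2M^4\le K$, so $S_k(x;s)\ge N_k(0)Q(x)/K\ge p_kQ(x)-1$. Using also $Q(-L)\ge M^4/2$, the inequality $e^{-z}\le z^{-3/4}$, and Lemma 1, we obtain
$$e^{-S_k(x;s)}\le e^{1-p_kQ(x)}\quad(x\ge-L),\qquad\operatorname{Avg}_ke^{-S_k(-L;s)}=O(M^{-3}).\tag{4}$$

### A.2 Proof of Proposition 1(a)

**The factors.** Fix a planar system $s$. Let $\nu_k$ be the distribution of $x$ under $P_k$, restricted to $[-L,L]$ and weighted by $e^{-S_k(x;s)}$. Define
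$$T_k(y)=\int Q(x+y)\,d\nu_k(x),\qquad c_k=\max\{T_k(0),M^{-4}\}.$$
We use MLA with $\kappa_k=c_k^{1/(2M)}$, that is, $s'_{kj}=\frac12\log(c_k/c_j)$.

By (4), $c_k\le1/p_k$, so $\operatorname{Avg}_k\sqrt{c_k}\le7$. Also $M^{-4}\le c_k\le2M^4$, so $|s'_{kj}|+1\le2L$.

**Signals outside $[-L,L]$.** By monotonicity, (3) and (4), signals below $-L$ contribute $O(M^{-3})$ to $\operatorname{Acc}(s)$. For signals above $L$, the conditional error of $s'$ is at most $S_k(L;s')+O(K^{-1/5})$. By (1),
$$S_k(L;s')\le2M^{-4}c_k^{-1/2}\operatorname{Avg}_j\sqrt{c_j}\le14M^{-2}.$$

**Reduction to pairs.** Inside $[-L,L]$, use (3) and the convexity inequality
$$e^{-S}-e^{-S'}\le e^{-S}(S'-S).\tag{5}$$
Define $F_{kj}(y)=T_k(y)+T_j(-y)$ and $\Delta_{kj}=F_{kj}(s'_{kj})-\inf F_{kj}$. Since $s$ and $s'$ are antisymmetric,
$$\operatorname{Acc}(s)-\operatorname{Acc}(s')\le\frac1{K^2}\sum_{k<j}\Delta_{kj}+O(M^{-2}).\tag{6}$$

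For $|x|\le L$ and $|y|\le2L$, (1) gives
$$Q(x+y)=(1+o(1))e^{-y}Q(x).\tag{7}$$
Hence $\Delta_{kj}\le F_{kj}(s'_{kj})\le3\sqrt{c_kc_j}$. The pairs with $\min\{c_k,c_j\}=M^{-4}$ therefore contribute $O(M^{-2})$ to (6). It remains to treat pairs with $c_k=T_k(0)$ and $c_j=T_j(0)$.

**Each $T_k$ is nearly exponential.** Put $\ell_k=1+|\log c_k|+2\log(1/p_k)$, so that $e^{-\ell_k}\le c_kp_k^2$. For $|x|\le L$,
$$Q(x)e^{-S_k(x;s)}\le4p_k^{-2}e^{-|x|}.$$
For $x\ge0$ this follows from (1). For $x<0$ it follows from (1), (4), and $Qe^{1-pQ}\le2/(p^2Q)$.

Since $ze^{-z}$ decreases for $z\ge1$, we get $|x|Q(x)e^{-S_k(x;s)}\le4\ell_kc_k$ whenever $\ell_k<|x|\le L$. Thus $\int|x|Q(x)\,d\nu_k\le5\ell_kc_k$. Differentiating $T_k$ and using (1) and (7) now yields
$$|(\log T_k)'(y)+1|=O\big((\ell_k+|y|)/M\big)\qquad(|y|\le2L).\tag{8}$$

**The loss is of second order.** Fix a pair. Write $y_0=s'_{kj}$, $A=T_k(y_0)$, $B=T_j(-y_0)$, and $\ell=\ell_k+\ell_j$. Note that $|y_0|+1\le\ell$. Let $\eta=C'\ell^2/M$ with $C'$ a large absolute constant. By (8) and the choice of $y_0$, we have $|\log(A/B)|\le\eta$, and for $|z|\le1$,
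$$T_k(y_0+z)\ge Ae^{-z-\eta|z|},\qquad T_j(-y_0-z)\ge Be^{z-\eta|z|}.$$

Suppose $\eta\le0.1$. Then $|B-A|/(A+B)\le\eta/2$. For $|z|\le1$, we use $\cosh z\ge e^{z^2/4}$ and $1-\eta|z|/2\ge e^{-\eta|z|}$ to obtain
$$\frac{F_{kj}(y_0+z)}{A+B}\ge e^{-\eta|z|}\cosh z\,\Big(1+\frac{B-A}{A+B}\tanh z\Big)\ge e^{z^2/4-2\eta|z|}\ge e^{-4\eta^2}.$$
For $z>1$, monotonicity of $T_j$ gives $F_{kj}(y_0+z)\ge Be^{1-\eta}\ge B(1+e^\eta)\ge A+B$. The case $z<-1$ is symmetric. Hence $\Delta_{kj}\le4\eta^2(A+B)$.

If $\eta>0.1$, then trivially $\Delta_{kj}\le A+B\le100\eta^2(A+B)$. Since $\ell\le2\ell_k\ell_j$, both cases give
$$\Delta_{kj}=O(M^{-2})\cdot\ell_k^4\sqrt{c_k}\cdot\ell_j^4\sqrt{c_j}.$$

Finally, $\ell_k^4\sqrt{c_k}=O(p_k^{-3/4})$. For $c_k\le1$, this holds because $\sqrt c\,(1+|\log c|)^4$ is bounded on $(0,1]$. For $c_k>1$, it follows from $c_k\le1/p_k$. By Lemma 1, the right side of (6) is $O(M^{-2})$. ∎

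### A.3 Proof of Proposition 1(b)

**The features.** Split the classes into three groups whose sizes differ by at most one, and let $r(k)$ be the group of class $k$. For $r=1,2,3$, put
$$\sigma_r=\frac r{10},\quad\omega=\frac13\sum_{r'}\sigma_{r'}e^{-\sigma_{r'}},\quad\pi_r=\frac{\sigma_re^{-\sigma_r}}\omega,\quad\lambda_r=\sigma_r\pi_r.$$
The $\pi_r$ have mean one. Class $k$ has features $\xi(x_k)w_k+\sqrt{d-1}\,U$, where $x_k=-\log\lambda_{r(k)}$.

Write $S_k=S_k(x_k;s)$ and $J(s)=\operatorname{Avg}_ke^{-S_k}$. By (3), we may replace $\operatorname{Acc}$ with $J$. For MLA, write $s_{kj}=v_k-v_j$. By (1), the choice $v_k=\log\pi_{r(k)}$ gives
$$J\to J^*:=\frac13\sum_re^{-\sigma_r}>\frac12.$$

For every $\pi\ge0$,
$$e^{-\lambda_r/\pi}\le e^{-\sigma_r}+\omega(\pi-\pi_r),\quad\text{with equality only at }\pi=\pi_r.\tag{9}$$
Indeed, the right side is the tangent at $\pi_r>\lambda_r$, and the left side is strictly concave on $[\lambda_r/2,\infty)$. On $[0,\lambda_r/2]$ the left side is convex, and (9) is strict at both endpoints. At $0$ this is because $e^{-\sigma_r}(1-\sigma_r)>0$.

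**The best MLA.** For each $K$, choose $v$ whose value of $J$ is within $1/K$ of the supremum over MLA. Shift $v$ to have median zero. It suffices to show that every sequence $K\to\infty$ has a subsequence along which some planar system improves on $v$ by $c/M^2$, with $c>0$ absolute.

Let $k$ be a uniformly random class. Pass to a subsequence along which $(r(k),v_k)$ converges in distribution on $\{1,2,3\}\times[-\infty,\infty]$ to a limit $(r,V)$. By Skorokhod's representation theorem, we may assume almost sure convergence. This loses nothing, since for each $K$ the value $S_k$ is a function of $(r(k),v_k)$. Both $\{V\ge0\}$ and $\{V\le0\}$ have probability at least $1/2$. Put $Z=\mathbb Ee^V\in[\frac12,\infty]$.

We claim that
$$\liminf S_k\ge\lambda_rZe^{-V}\quad\text{on }\{V<\infty\}.\tag{10}$$
By (1) and monotonicity, $\min\{Q(y),R\}\to\min\{e^{-y},R\}$ uniformly on $\mathbb R$ for each $R>0$. For finite $V$, apply this to the summands of $S_k$, use convergence in distribution, and let $R\to\infty$. For $V=-\infty$, the classes with $v_j\ge0$ already force $S_k\to\infty$.

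If $Z=\infty$, Fatou's lemma gives $\limsup J\le\Pr(V=\infty)\le\frac12<J^*$, contradicting the choice of $v$. So $Z<\infty$, and $W=e^V/Z$ has mean one. By Fatou's lemma, (9) and (10),
$$J^*\le\liminf J\le\limsup J\le\mathbb Ee^{-\lambda_r/W}\le J^*.\tag{11}$$

Equality in (9) forces $W=\pi_r$ almost surely. Then $\limsup e^{-S_k}\le e^{-\sigma_r}$ almost surely, while the expectations converge by (11). Hence $S_k\to\sigma_r$ in probability. So all but $o(K)$ classes satisfy
$$S_k\le1,\qquad v_k=\log\pi_{r(k)}+\log Z+o(1),$$
with a uniform $o(1)$ term. Call these classes *regular*.

**Many boundaries are misplaced.** For regular $k$ and $j$, put $y_{kj}=x_k+v_k-v_j$ and $D_{kj}=e^{-S_k}|Q'(y_{kj})|$. The $y_{kj}$ are bounded, and the $D_{kj}$ lie between two positive constants. By (2),
$$\log\frac{D_{kj}}{D_{jk}}=S_j-S_k-\Big(1-\frac2M\Big)(y_{kj}-y_{jk})-\frac{y_{kj}^2-y_{jk}^2}M+O(M^{-2}).$$

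Take one regular class from each group and sum around the triangle. Since $y_{kj}-y_{jk}=(x_k+2v_k)-(x_j+2v_j)$ and $y_{kj}+y_{jk}=x_k+x_j$, the sum equals
$$\frac2M\sum_{\rm cyc}(x_kv_j-x_jv_k)+O(M^{-2}).$$
The cyclic sum tends to twice the signed area of the triangle with vertices $(-\log\lambda_r,\log\pi_r)$. These vertices are the images of the points $(\sigma_r,\log\sigma_r)$ under an invertible affine map. The area is therefore nonzero, by strict concavity of the logarithm.

Each such triple thus contains a pair with $|D_{kj}-D_{jk}|\ge c_1/M$, where $c_1>0$ is absolute. There are $(1-o(1))(K/3)^3$ triples, and each pair lies in at most $K/3+1$ of them. So there are at least $K^2/10$ such pairs.

**Moving these boundaries.** Order each such pair so that $D_{kj}>D_{jk}$. Increase $s_{kj}$ by $\zeta\in(0,1)$ and decrease $s_{jk}$ by $\zeta$. By (5) and (2), $J$ increases by at least
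$$\frac1{K^2}\sum_{\rm pairs}\Big(\zeta(D_{kj}-D_{jk})-O(\zeta^2+\zeta M^{-2})\Big).$$
Taking $\zeta=c_2/M$ with a small absolute $c_2>0$ makes this at least $c/M^2$. ∎

### A.4 Proof of Proposition 2

Fix a boundary system $\mathbf m$. In the basis of Lemma 3, put
$$\alpha_{kj}=m_{kj}^\top e_k>0,\qquad b_{kj}(G)=\sum_{i\ne k,j}(m_{kj}^\top e_i)G_i=-b_{jk}(G).$$
Then $m_{kj}^\top\hat f=\alpha_{kj}\xi-\alpha_{jk}G_j+b_{kj}(G)$.

**A random planar system.** Let $\tilde\alpha_{kj}=\alpha_{kj}+b_{kj}(G)/(2\xi_0)$. Since $\tilde\alpha_{kj}+\tilde\alpha_{jk}>0$, the quantity
$$\hat t_{kj}=\log\max\{\tilde\alpha_{kj},0\}-\log\max\{\tilde\alpha_{jk},0\}\in[-\infty,\infty]$$
is well defined and antisymmetric. Let $s_{kj}(G)$ be $M\hat t_{kj}$ clipped to $[-2L,2L]$. We claim that
$$\operatorname{acc}_k(x;\mathbf m)\le\mathbb E\,e^{-S_k(x;s(G))}+O(L^2/M)\qquad(-L\le x\le3L).\tag{12}$$

The claim implies the proposition, as follows.

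- For $-L\le x\le3L$, (3) and (12) give $\operatorname{acc}_k(x;\mathbf m)\le\mathbb E\operatorname{acc}_k(x;s(G))+O(L^2/M)$.
- For $x>3L$, the conditional accuracy of $s(G)$ is at least $e^{-Q(L)}-O(K^{-1/5})=1-O(M^{-4})$.
- Signals below $-L$ contribute $O(L^2/M)$ to $\operatorname{Acc}(\mathbf m)$, by monotonicity, (12) at $x=-L$, and (4).

Hence $\operatorname{Acc}(\mathbf m)\le\operatorname{Acc}^*_{\rm 1v1}+O(L^2/M)$, and Proposition 1(a) applies. It remains to prove (12).

**Resampling the large coordinates.** This step is in the spirit of sprinkling arguments for random graphs. Let $z=\xi(-3L)$ and $q=1-\Phi(z)$. Then $Kq\le Q(-3L)\le2M^{12}$. For each $i\le K$, draw the following independently:

- $B_i$ and $B_i'$, Bernoulli with mean $q$;
- $H_i$ and $H_i'$, standard normal conditioned to exceed $z$;
- $\Lambda_i$, standard normal conditioned to be at most $z$.

Set $G_i=B_iH_i+(1-B_i)\Lambda_i$ and $G_i'=B_i'H_i'+(1-B_i')\Lambda_i$. For $i>K$, let $G_i=G_i'$ be a further independent standard normal variable.

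Both $G$ and $G'$ are standard Gaussian, and $G$ is independent of $(B',H')$. The differences $G_i'-G_i$ are independent and centered. Each is nonzero with probability at most $2q$, so each has variance $O(\sqrt q)$ by the Cauchy–Schwarz inequality.

Fix $k$ and $\xi=\xi(x)$ with $-L\le x\le3L$, and build $\hat f$ from $G'$. Let $I=\{j\le K:j\ne k,\ B_j'=1\}$, and let $\sigma_j^2$ be the variance of $b_{kj}(G)$. With probability $1-O(M^{-2})$, all of the following hold.

1. $|I|\le M^{14}$, by Markov's inequality.
2. $H_j'<\xi(L)$ for all $j\in I$. The failure probability is at most $Q(L)\le2M^{-4}$.
3. $|b_{kj}(G)|\le3\sqrt L\,\sigma_j$ for all $j\in I$. The failure probability is at most $2Kq\,e^{-9L/2}\le4M^{-6}$.
4. $|b_{kj}(G')-b_{kj}(G)|\le\sigma_j/M$ for all $j\in I$. This difference is independent of $B_j'$, so Chebyshev's inequality bounds the failure probability by $O(Kq\cdot M^2\sqrt q)=O(M^{20}/\sqrt K)$.

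Put $\rho_j=(\xi+H_j')/(2\xi_0)\ge\frac12$. On these events, $|\rho_j-1|=O(L/M)$ for $j\in I$. Therefore $|b_{kj}(G')-\rho_jb_{kj}(G)|\le\delta\sigma_j$ for a deterministic $\delta=O(L^{3/2}/M)$. If in addition $m_{kj}^\top\hat f>0$ for all $j\ne k$, then
$$\alpha_{kj}\xi-\alpha_{jk}H_j'+\rho_jb_{kj}(G)>-\delta\sigma_j\qquad\text{for all }j\in I.\tag{13}$$

**Removing the slack.** Condition on $(B',H')$ with $|I|\le M^{14}$. Constraints with $\sigma_j=0$ are deterministic and have no slack. For the others, the variables $\rho_jb_{kj}(G)/\sigma_j$ are jointly centered Gaussian with variances at least $1/4$. By Nazarov's inequality, replacing $-\delta\sigma_j$ with $0$ changes the probability of (13) by $O(\delta\sqrt L)=O(L^2/M)$.

Without slack, (13) reads $\tilde\alpha_{kj}\xi>\tilde\alpha_{jk}H_j'$, which is equivalent to $H_j'<\xi e^{\hat t_{kj}}$. Together with event 2 and $x+2L\ge L$, this implies
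$$H_j'<\xi\big(x+s_{kj}(G)\big)\qquad\text{for all }j\in I.$$
All these thresholds are at least $z$. Conditionally on $G$, this event therefore has probability exactly
$$\prod_{j\ne k}\Phi\big(\xi(x+s_{kj}(G))\big)=e^{-S_k(x;s(G))}.$$
With Lemma 3(b), this proves (12). ∎

### A.5 Proof of Proposition 3

Let $\operatorname{err}_k(t)$ be the error of class $k$ under the planar system $t$.

**Lemma 4.** *Suppose the features are exchangeable and $R\ge1$ is an integer. If the counting functions of $t'$ and $t$ satisfy $N_k'(y)\le RN_k(y)$ for all $y$, then $\operatorname{err}_k(t')\le R\operatorname{err}_k(t)$.*

*Proof.* If $g_k\le0$, class $k$ cannot win all its comparisons, because the logits sum to zero. Put $Z_j=+\infty$ in this case, and $Z_j=\log(\max\{g_j,0\}/g_k)$ otherwise. The $Z_j$ are exchangeable, and an error occurs exactly when $Z_j\ge t_{kj}$ for some $j\ne k$.

Sort the off-diagonal entries of row $k$ of both matrices in increasing order. The hypothesis gives $t'_{(i)}\ge t_{(\lceil i/R\rceil)}$. Within one residue class of $i$ modulo $R$, the ranks $\lceil i/R\rceil$ are distinct. By exchangeability, the probability of violating some constraint in that residue class is at most $\operatorname{err}_k(t)$. Sum over the $R$ residue classes. ∎

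**Part (a), first bound.** Take $u_k=\frac12\min_{j\ne k}t_{kj}$. Antisymmetry gives $u_k+u_j\le0$ for $k\ne j$. Thus $u_k-u_j\ge2u_k=\min_{i\ne k}t_{ki}$, and Lemma 4 applies to every class with $R=K-1$.

**Part (a), second bound.** We may assume $0<\varepsilon\le1/27$. Put
$$R=\lceil\varepsilon^{-1/3}\rceil\ge3,\qquad a=\lceil K/R^2\rceil,\qquad b=\lceil K/R\rceil.$$
Then $a\le b\le Ra$ and $2b\le K\le Rb$.

Let $\tau_k$ be the $a$-th smallest off-diagonal entry of row $k$. Let $A$ consist of $2b$ classes with the largest $\tau_k$, and put $D=-\min_{k\in A}\tau_k$. Let $B=\{k:N_k(0)<b\}$. By Lemma 1, $|B|<2b$. Any class in $A\setminus B$ has $\tau_k\le0$, so $D\ge0$.

Set $u_k=D$ on $H=A\cup B$ and $u_k=0$ elsewhere. Note that $|H|<4b$. Lemma 4 applies with $4R$ in place of $R$ in the following two cases.

- Suppose $k\notin H$. Then $N_k(-D)\ge a$ and $N_k(0)\ge b$. The MLA count $N_k'(y)$ is zero for $y<-D$, at most $4Ra$ for $y<0$, and always at most $Rb$.
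- Suppose $k\in H$, $N_k(0)\ge a$, and $N_k(D)\ge b$. The count $N_k'(y)$ is zero for $y<0$, at most $4Ra$ for $y<D$, and always at most $Rb$.

We count the remaining classes. At most $2a-1$ classes have $N_k(0)<a$. If $N_k(D)<b$, then at least $b$ classes $j\in A\setminus\{k\}$ have $t_{jk}<-D\le\tau_j$. Each of the $2b$ rows in $A$ has at most $a-1$ entries below $\tau_j$. So at most $2(a-1)$ classes have $N_k(D)<b$.

In total, at most $4a-3<4K/R^2+1$ classes remain. The error of MLA is therefore at most
$$4R\varepsilon+\frac4{R^2}+\frac1K\le8\varepsilon^{2/3}+4\varepsilon+\frac1K\le10\varepsilon^{2/3}+\frac1K.$$

**Part (b).** We use two exchangeable distributions for a class $k$. In both, $g_k=1$, and the unspecified logits share the negative value that makes the sum zero.

- $\mathrm{One}(z)$: one uniformly random wrong logit equals $e^z$. The error is $N_k(z)/(K-1)$.
- $\mathrm{All}(z)$: all wrong logits except a uniformly random one equal $e^z$. The error is zero if $N_k(z)=0$, and at least $1/2$ otherwise.

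The feature $w_k$ is always classified correctly.

*Case $\varepsilon^{2/3}<64/K$.* Let $p=\min\{\frac12,K(K-1)\varepsilon\}$. Class 1 follows $\mathrm{All}(3)$, and the classes $j\ge3$ follow $\mathrm{All}(-5)$. Class 2 follows $\mathrm{One}(3)$ with probability $p$ and equals $w_2$ otherwise.

Take $t_{1j}=4$ for $j\ge2$, $t_{2j}=4$ for $j\ge3$, and $t_{ij}=0$ for $i,j\ge3$. This system has error $p/(K(K-1))\le\varepsilon$.

An MLA with error below $1/(2K)$ must satisfy $u_1-u_2>3$ and $u_j-u_1>-5$ for $j\ge3$. Then $u_2-u_j<2$ for all $j\ne2$, so class 2 has error $p$. Every MLA therefore has error at least
$$\frac pK=\min\Big\{\frac1{2K},(K-1)\varepsilon\Big\}\ge\frac1{130}\min\Big\{K\varepsilon,\ \varepsilon^{2/3}+\frac1K\Big\}.$$

*Case $\varepsilon^{2/3}\ge64/K$.* Let $\beta=\varepsilon^{1/3}/8$, so that $\beta^2K\ge1$. Partition the classes into sets $A,B,C$ with
$$|A|=\lceil\beta^2K\rceil\le2\beta^2K,\qquad|B|=\lceil\beta K\rceil\le2\beta K,\qquad|C|\ge K/2.$$
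Classes in $A$ follow $\mathrm{One}(2)$, and classes in $B$ follow $\mathrm{All}(-1)$. A class $k\in C$ follows $\mathrm{One}(-1)$ with probability $\beta$ and equals $w_k$ otherwise.

Take $t_{kj}=-t_{jk}=3$ for $k\in A$ and $j\in C$, and set all other entries to zero. The class errors are at most $4\beta$ on $A$, zero on $B$, and at most $4\beta^3$ on $C$. The total error is at most $12\beta^3\le\varepsilon$.

Consider any MLA, normalized so that $\max_ku_k=0$. One of the following holds.

- At least half of $B$ has $u_k\le-1$. These classes have error at least $1/2$, so the total error is at least $\beta/4$.
- At least half of $C$ has $u_k>-2$. Every class in $A$ then has error at least $1/4$, so the total is at least $\beta^2/4$.
- At least half of $B$ has $u_k>-1$, and at least half of $C$ has $u_k\le-2$. These classes of $C$ have error at least $\beta^2/2$, so the total is at least $\beta^2/8$.

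In every case, the error is at least $\beta^2/8=\varepsilon^{2/3}/512\ge(\varepsilon^{2/3}+1/K)/520$. ∎

### A.6 Proof of Proposition 4

We use the notation of Appendix A.3. By (11), $\operatorname{Acc}^*_\times\to J^*$. By Proposition 2, $\operatorname{Acc}^*_{\rm all}$ has the same limit.

Without adjustment, (1) and (3) give the limit $J_0=\frac13\sum_re^{-\lambda_r}$. The $\pi_r$ are not all equal to one, so averaging (9) at $\pi=1$ shows that $J_0<J^*$.

For the combined rule, let $(\beta_1,\beta_2,\beta_3)=(2,1,1)$ and give class $k$ the score
$$\beta_{r(k)}\big(M(g_k/\xi_0-1)+\log\pi_{r(k)}-2\big).$$
This has the form $\kappa_kg_k-\eta_k$. Put $y_r=-\log\sigma_r$ and $y_{rr'}=2+(\beta_r/\beta_{r'})(y_r-2)$.

For a feature from group $r$, the score of the true class tends to $\beta_r(y_r-2)$. A wrong class $j$ in group $r'$ has a lower score exactly when $g_j<\xi(y_{rr'}-\log\pi_{r'}+o(1))$, where the $o(1)$ term is deterministic. By Lemma 3(a) and (1), the accuracy tends to
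$$J_+=\frac13\sum_r\exp\Big(-\frac13\sum_{r'}\pi_{r'}e^{-y_{rr'}}\Big).$$
Since $y_1>2>y_2>y_3$, we have $y_{rr'}\ge y_r$, with strict inequality whenever $\beta_r\ne\beta_{r'}$. Replacing every $y_{rr'}$ by $y_r$ in this expression gives $J^*$. Hence $J_+>J^*$. ∎
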